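# HOW TO WIN A WAR IF YOU FORGET: SUCCESS RUNS AND STOPPING WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

In Starr's game a coin with known probability $p$ of heads is tossed at a fixed cost per toss, and the player collects the terminal run of heads. We find the exact value, and for positive cost an optimal policy, when the player is a randomized, time-invariant machine with $s$ states. For $p\le\frac12$ we show that success runs are extremal for such machines. The relative entropy of the past at the moment of stopping never exceeds $(s+2)\log(1/p)/(1-p)$, and machines that wait for a run come within $\log s+O(1)$ of this bound. For the last $m\ge 4s$ tosses, the best relative entropy under a limit on the expected duration is found to within $O(\log m)$. Finally, for machines with $s\ge2$ states and a clock, the value of Starr's game is found up to a bounded term.

**1. Introduction.** A government that means to sue for peace after a string of victories has to keep count of them. We ask what it can achieve when its memory is too small for the count, and whether some other measure of strength would put that memory to better use.

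Let $X_1,X_2,\dots$ be independent tosses of a coin, with probability $p$ of heads and $q=1-p$ of tails, $0<p<1$. Write $r_k$ for the length of the run of heads ending at toss $k$, with $r_0=0$. Stopping at $k$ pays
$$\phi(k)=r_k-ck,\qquad 0<c\le1 .$$
Starr [10] proved that, with no limit on the number of tosses, it is optimal to wait for a run of length $r$, the least integer $r\ge 0$ with $p^{r+1}\le c$. The value is
$$x=r-\frac{c(1-p^r)}{qp^r}. \tag{1}$$
He also recorded a policy, with infinite expected payoff, for the case $c=0$. Ross [9] and Ferguson [6] extended the solution to more general payoffs. None of these papers restricts the player's memory.

We use the model of memory of Hellman and Cover [7]. An *$s$-state policy* has states $1,\dots,s$ and a terminal symbol $\partial$. The initial position $Y_0$ has a distribution $\nu$ on $\{1,\dots,s,\partial\}$. If $Y_{k-1}=i$ and $X_k=a$, then $Y_k=j$ with probability $M_a(i,j)$, which does not depend on $k$. The game stops at the time $t$ of arrival at $\partial$. We require $P(t<\infty)=1$, which for a finite chain implies $Et<\infty$. Let $v_s$ be the supremum of $E\phi(t)$ over these policies.

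Starr's rule uses $r$ states, so $v_s=x$ for $s\ge r$. In Sections 2 and 3 we prove that
$$v_s=\frac{s-(s+1)c^{1/(s+1)}+c}{q}\qquad(1\le s<r). \tag{2}$$
In Section 4 we take $p\le\frac12$ and bound the bias of any kind that an $s$-state policy can produce in the tosses preceding $t$. Measured by relative entropy, the best constant is $\log(1/p)/q$ per state, or two bits per state for a fair coin. This is the rate achieved by waiting for a run. Section 6 treats a player who also has a clock.

Hellman and Cover bound the ability of an $s$-state machine to distinguish two fixed distributions; later work on testing and estimation is surveyed in [2]. The closest antecedent of our Lemma (A) is the theorem of Aldous and Shepp [1] that the Erlang law is the least variable phase-type law of its order. We borrow from them the device of ordering the states by a potential and following a martingale. Their theorem concerns only the time to absorption, whereas we must also control the tosses read on the way. We know of no earlier form of (2) or of Theorems 3 and 4.

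Logarithms are natural, constants implied by $O(\cdot)$ depend only on $p$, and
$$\lambda=\log(1/p),\qquad K=\lambda/q\ge1 .$$

**2. The ladder policy.** Fix $0<\alpha\le1$. The *ladder* starts in state 1 and returns there after every tail. After a head it moves up one state with probability $\alpha$, and otherwise stays where it is. Moving up from state $s$ ends the game. Slowing a counter by randomization is a familiar device; see [7] and Morris [8].

Each toss ends the sojourn on a rung with probability $q+p\alpha$. Independently of its length, the sojourn ends in a step up with probability
$$\theta=\frac{p\alpha}{q+p\alpha},$$
and $\theta$ ranges over $(0,p]$ as $\alpha$ varies. Hence $r_t$ is a sum of $s$ independent geometric variables with mean $1/(q+p\alpha)=(1-\theta)/q$. An ascent succeeds with probability $\theta^s$, and each failed ascent contains one tail. By Wald's identity the expected number of tails is $qEt$. Therefore
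$$Er_t=\frac{s(1-\theta)}{q},\qquad 1+qEt=\theta^{-s}. \tag{3}$$

If $s<r$, then $c<p^{s+1}$ and we may choose
$$\theta=c^{1/(s+1)},\qquad \alpha=\frac{q\theta}{p(1-\theta)}. \tag{4}$$
The expected payoff is then the right side of (2).

**3. Optimality of the ladder.** For $\delta\ge0$ put
$$\omega(\delta)=\min\{\delta,\;K(1-e^{-\delta})\}.$$
The ratio $\delta/(1-e^{-\delta})$ is increasing and equals $K$ at $\delta=\lambda$, so $\omega(\delta)=\delta$ exactly when $\delta\le\lambda$. For $N\ge1$ define
$$\Lambda_s(N)=s\,\omega\Big(\frac{\log N}{s}\Big)=
\begin{cases}\log N,& N\le p^{-s},\\ Ks\,(1-N^{-1/s}),& N\ge p^{-s}.\end{cases} \tag{5}$$
Both $\omega$ and $\Lambda_s$ are increasing and concave. Since $\omega\le K$, we also have $\Lambda_{s+1}\le\Lambda_s+K$.

Our first lemma concerns machines that may fail. Suppose we are given:

- finitely many letters $a$, with weights $p_a\ge p$ and $\sum_a p_a\le1$;
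- an initial distribution $\nu$ on $\{1,\dots,s,\partial\}$;
- numbers $M_a(i,j)\ge0$ with $\sum_jM_a(i,j)\le1$ for $1\le i\le s$.

From state $i$ the machine reads $a$ and moves to $j$ with probability $p_aM_a(i,j)$. With the remaining probability it fails. Assume that the matrix $\big(\sum_ap_aM_a(i,j)\big)_{i,j\le s}$ has spectral radius less than one.

For a word $w=a_1\cdots a_n$ let $\pi(w)=\prod_k p_{a_k}$. Let $F(w)$ be the probability that the machine, when fed $w$, reaches $\partial$ exactly at the end of $w$; for the empty word this is $\nu(\partial)$. The probability of reaching $\partial$ is $f=\sum_w\pi(w)F(w)$, which we assume positive.

Let $h(i)$ be the probability of reaching $\partial$ from $i$, with $h(\partial)=1$, and put $h_a(i)=\sum_jM_a(i,j)h(j)$. For $i\le s$,
$$h(i)=\sum_ap_ah_a(i),\qquad 0\le h_a(i)\le\min\{1,\,h(i)/p\}. \tag{6}$$

Write $P^*$ for probability conditional on reaching $\partial$. Let $W=A_1\cdots A_T$ be the word read and $Y_0,\dots,Y_T$ the path. Then $E^*T<\infty$ and $P^*(W=w)=\pi(w)F(w)/f$. Under $P^*$ the initial distribution is $\nu(i)h(i)/f$. From state $i$ the next letter is $a$ with probability $p_ah_a(i)/h(i)$, and the next state is then $j$ with probability $M_a(i,j)h(j)/h_a(i)$. Set
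$$L=\prod_{k=1}^T\frac{h_{A_k}(Y_{k-1})}{h(Y_{k-1})}.$$

**Lemma (A).** $\quad E^*\log\dfrac{F(W)}{f}\;\le\; E^*\log L\;\le\;\Lambda_s(1/f).$

For the first inequality, note that the $P^*$-probability of a word $w$ together with a path $y_0,\dots,y_n$ is
$$\pi(w)\,L\cdot\Big[\frac{\nu(y_0)h(y_0)}{f}\prod_{k=1}^n\frac{M_{a_k}(y_{k-1},y_k)\,h(y_k)}{h_{a_k}(y_{k-1})}\Big].$$
For fixed $w$ the bracket sums over paths to at most one. Thus
$$E^*\frac{F(W)}{fL}\le\sum_w\frac{\pi(w)F(w)}{f}=1,$$
and Jensen's inequality applies.

For the second inequality, let $z_0<\dots<z_n=1$ be the distinct positive values of $h$, so that $n\le s$. Put
$$\delta_l=\log(z_l/z_{l-1}),\qquad \psi_l=-\sum_{j>l}\omega(\delta_j).$$
Let $\Psi$ be the piecewise linear function on $[0,1]$ interpolating $\Psi(0)=0$ and $\Psi(z_l)=z_l\psi_l$. Its slope on $[0,z_0]$ is $\psi_0$, and its slope on $[z_{l-1},z_l]$ is
$$\psi_{l-1}+\frac{\omega(\delta_l)}{1-e^{-\delta_l}}=\psi_l+\frac{\omega(\delta_l)}{e^{\delta_l}-1}. \tag{7}$$
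Now $1-e^{-\delta}\le\omega(\delta)\le e^\delta-1$. So the slope is at most $\psi_l+1$ just to the left of $z_l$, and at least $\psi_l+1$ just to the right. Hence $\Psi$ is convex.

We claim that
$$\Psi(y)\ge y\psi_l+y\log(y/z_l)\qquad\text{for }0\le y\le\min\{1,\,z_l/p\}. \tag{8}$$
This holds at $y=0$. It holds at the points $z_j\le z_l$ because $\omega(\delta)\le\delta$. At the points $z_j\in[z_l,z_l/p]$ it is an equality, because all the intervening $\delta$'s are at most $\lambda$. The right side of (8) is convex and the left side is linear between these points. So (8) holds on $[0,z_j]$, where $z_j$ is now the largest of the points not exceeding $z_l/p$.

It remains to consider $j<n$ and $z_j<y\le z_l/p$. By (7),
$$\Psi(y)=y\psi_j+\kappa\,(y-z_j),\qquad \kappa=\min\Big\{\frac{\delta_{j+1}}{1-e^{-\delta_{j+1}}},\,K\Big\}.$$
The number $\delta=\log(y/z_j)$ is at most $\min\{\delta_{j+1},\lambda\}$, so $\kappa\ge\delta/(1-e^{-\delta})$. Therefore $\Psi(y)\ge y\psi_j+y\log(y/z_j)$. Since $\psi_j=\psi_l+\log(z_j/z_l)$, this proves (8).

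Write $\psi(i)=\psi_l$ when $h(i)=z_l$. For such a state $i\le s$, apply Jensen's inequality with any missing mass placed at $0$, and then use (6) and (8):
$$\sum_{a,j}p_aM_a(i,j)\Psi(h(j))\ \ge\ \sum_ap_a\Psi(h_a(i))\ \ge\ h(i)\psi(i)+\sum_ap_ah_a(i)\log\frac{h_a(i)}{h(i)} .$$
After division by $h(i)$, this says that under $P^*$ the expected increment of $\psi(Y_k)$ at each step is at least that of $\log L$. The increments are bounded, $E^*T<\infty$, and $\psi(\partial)=0$. Summing gives
$$E^*\log L\le-E^*\psi(Y_0).$$
Finally, $-\psi(i)$ is a sum of at most $s$ terms $\omega(\delta_j)$ whose arguments total $\log(1/h(i))$. By concavity it is at most $\Lambda_s(1/h(i))$. Since $E^*[1/h(Y_0)]\le1/f$, one more use of Jensen's inequality proves the lemma.

**Theorem 1.** *Every $s$-state policy satisfies*
$$\lambda\,Er_t\le\Lambda_s(1+qEt), \tag{9}$$
*and equality holds for every ladder with $s$ states.*

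To prove this, call a time $k$, $0\le k\le t$, *fresh* if $k=0$ or toss $k$ is a tail. For $i\in\{1,\dots,s,\partial\}$ let $n_i$ be the expected number of fresh times with $Y_k=i$. By Wald's identity $\sum_i n_i=N$, where $N=1+qEt$.

Apply Lemma (A) to the machine whose only letter is heads, with the policy's transitions on heads and the initial distribution $n_i/N$. The terminal run begins at the last fresh time, so if $w$ is the word of $n$ heads,
$$P(r_t=n)=N\pi(w)F(w).$$
It follows that $f=1/N$ and that $T$ has under $P^*$ the distribution of $r_t$. By (6), each factor of $L$ equals $1/p$. Thus $E^*\log L=\lambda Er_t$, which gives (9). The case of equality is (3).

**Theorem 2.** *If $1\le s<r$, then $v_s$ is given by (2), and the ladder (4) is optimal. Moreover $v_s<x$.*

Given any $s$-state policy, put $\theta=(1+qEt)^{-1/s}$. By (9) and the inequality of the arithmetic and geometric means,
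$$q\,E\phi(t)\le s(1-\theta)-c(\theta^{-s}-1)\le s+c-(s+1)c^{1/(s+1)} .$$
Section 2 shows that this bound is attained.

For the last assertion it suffices to take $s=r-1$. Write $c^{1/(s+1)}=p\eta$, so that $p\le\eta^{s+1}<1$. Then (1) and (2) give
$$q(x-v_s)=(1-\eta)\sum_{j=0}^{s}(\eta^j-p)>0 .$$

**Corollary 1.** (i) *If $1\le s<r$, the best expected payoff of a nonrandomized $s$-state policy is $s-c(p^{-s}-1)/q$.*

(ii) *If tossing is free, the supremum of the expected payoff over $s$-state policies is $s/q$, and it is not attained.*

A nonrandomized policy that repeats a state during a run of heads cannot stop during that run, so $r_t\le s$. Since $\Lambda_s(N)\le\log N$, (9) gives $E\phi(t)\le\chi(Er_t)$, where $\chi(y)=y-c(p^{-y}-1)/q$. This function is concave and $\chi(s+1)-\chi(s)=1-cp^{-s-1}>0$, so it increases on $[0,s]$. Waiting for $s$ heads in a row attains $\chi(s)$, proving (i). Part (ii) follows from (9), and from (3) with $\theta\to0$.

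Thus for small cost randomization multiplies the value by nearly $1/q$.

**4. Other measures of strength.** Throughout this section $p\le\frac12$, so that heads is a least likely face and $K\ge2\log2$.

A player might wait for some other pattern, for a high proportion of heads, or for a long absence of some word. To treat all such aims together, adjoin independent tosses $X_0,X_{-1},\dots$ which the player does not see. For a word $w$ of length $n$, let $\pi(w)$ be its probability at a fixed time, and put
$$Q(w)=P(X_{t-n+1}\cdots X_t=w),\qquad D_n=\sum_{|w|=n}Q(w)\log\frac{Q(w)}{\pi(w)} .$$
Then $0\le D_n\le n\lambda$. As $n\to\infty$, $D_n$ increases to $D_\infty$, the relative entropy of $(X_t,X_{t-1},\dots)$ with respect to $(X_0,X_{-1},\dots)$.

Among variables with values in $\{0,1,\dots\}$ and mean $\mu$, the geometric has the largest entropy, and this is at most $1+\log(1+\mu)$. Call $\rho_k=\rho(X_k,X_{k-1},\dots)$ a *measure of strength* if it takes nonnegative integer values and $P(\rho_0\ge n)\le p^n$ for all $n$. At a fixed time, then, it is stochastically no larger than a success run.

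Suppose $\rho$ depends only on the last $m\le\infty$ tosses and $\mu=E\rho_t<\infty$. Passing to a function cannot increase relative entropy, so
$$D_m\ \ge\ \sum_nP(\rho_t=n)\log\frac{P(\rho_t=n)}{p^n}\ \ge\ \lambda\mu-1-\log(1+\mu). \tag{10}$$

For a given policy and $i\in\{1,\dots,s,\partial\}$, let $g_i$ be the expected number of times $0\le k\le t$ with $Y_k=i$. Thus $\sum_i g_i=1+Et$. Let $F_i(w)$ be the probability that the policy, started at $i$ and fed $w$, stops exactly at the end of $w$.

**Theorem 3.** *Let $p\le\frac12$ and $N\ge1$. Every $s$-state policy with $1+qEt\le N$ satisfies*
$$D_m\le\Lambda_s(N)+2\log m+3K\qquad(m\ge1), \tag{11}$$
*and some such policy satisfies*
$$D_m\ge\Lambda_s(N)-\log s-2K\qquad(m\ge4s). \tag{12}$$

We begin with (11). Let $w$ have length $n$, and let $w^{(l)}$ be $w$ with its first $l$ letters deleted. Separating the case $t\ge n$ from the cases $t=n-l$ gives
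$$\frac{Q(w)}{\pi(w)}=\sum_ig_iF_i(w)+\sum_{l=1}^n\sum_i\nu(i)F_i(w^{(l)}). \tag{13}$$

Put $B=2m^2$ and $\beta=1-1/B$, and build a machine with $s+1$ states as follows. Multiply all the policy's transition probabilities by $\beta$. Add a state $0$ which, on either letter, stays at $0$ with probability $\beta$ and moves to $i$ with probability $(1-\beta)\nu(i)$. Set $g_0=\beta/(1-\beta)=B-1$, and use the initial distribution $g_i/(B+Et)$.

Since $g_0\beta^{l-1}(1-\beta)=\beta^l$, equation (13) shows that for this machine
$$\pi(w)F(w)=\frac{\beta^{|w|}Q(w)}{B+Et}.$$
Hence $1/f=1+Et/B\le N$ and $P^*(W=w)=(1-\beta)\beta^{|w|}Q(w)$. In particular $T$ is geometric with mean $B-1$, and $E^*\log(F(W)/f)$ equals $E^*D_T$ minus the entropy of $T$. Lemma (A) now yields
$$\beta^mD_m\le E^*D_T\le\Lambda_{s+1}(N)+1+\log B .$$
Also $(1-\beta^m)D_m\le m^2\lambda/B=\lambda/2$. Adding these, and using $\Lambda_{s+1}\le\Lambda_s+K$ and $1+\log2+\lambda/2\le2K$, we obtain (11).

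For (12), suppose first that $N<p^{-s}$. Waiting for a run of length $k=\lfloor\lambda^{-1}\log N\rfloor$ gives $1+qEt=p^{-k}\le N$ and $D_m\ge D_k=k\lambda\ge\Lambda_s(N)-\lambda$.

If $N\ge p^{-s}$, use the ladder with $\theta=N^{-1/s}$, for which $\lambda Er_t=\Lambda_s(N)$. Here $r_t$ has mean and variance at most $2s$. The inequality $(y-d)^+\le y^2/(4d)$, with $y=r_t-Er_t$ and $d=2s$, gives $E(r_t-m)^+\le\frac14$.

Let $\rho_k$ be the length of the terminal run of heads in $X_{k-m+1}\cdots X_k$. Then $\min(r_t,m)\le\rho_t\le r_t+\rho_0$, so $Er_t-\frac14\le E\rho_t\le2s+1$. By (10),
$$D_m\ge\Lambda_s(N)-\lambda/4-1-\log(4s).$$
This implies (12), since $\lambda/4+1+\log4\le2K$.

The term $2\log m$ leaves open the possibility that a small machine, run long enough, could bias the remote past without limit. To exclude this we read the tosses backwards.

The next lemma is a packing estimate of Carleson type, proved by the Bellman function method. It is akin to the theorem of Coifman and Rochberg [3] that the logarithm of a maximal function has bounded mean oscillation. What we need here is the particular constant $K$. We write $uw$ for the word $u$ followed by $w$, and sums over words include the empty word $\emptyset$.

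**Lemma (B).** *Let $Z\ge0$ be a function on words with $Z(\emptyset)=1$ and $\sum_a\pi(a)Z(aw)=Z(w)$. There is a function $\gamma\ge0$ on words such that, for every $w$,*
$$\log Z(w)\le\sum_{w'\text{ a proper suffix of }w}\gamma(w'), \tag{14}$$
$$\sum_u\pi(u)\,\gamma(uw)\le K. \tag{15}$$

Define $S(\emptyset)=1$ and $S(aw)=\max\{S(w),\max_bZ(bw)\}$, which does not depend on the letter $a$. Put
$$\gamma(w)=\log\frac{S(aw)}{S(w)},\qquad y(w)=\frac{Z(w)}{S(w)}\in[0,1].$$
The sum in (14) telescopes to $\log S(w)$, so (14) holds.

For (15), let
$$\Phi(y)=K+q^{-1}\log(p+qy),\qquad 0\le y\le1 .$$
This function is concave and increases from $\Phi(0)=0$ to $\Phi(1)=K$. Since $p+qy\ge y^q$, it satisfies $\Phi(y)\ge K+\log y$. We claim that
$$\gamma(w)+\sum_a\pi(a)\Phi(y(aw))\le\Phi(y(w)). \tag{16}$$

The mean of $y(aw)$ over $a$ is $e^{-\gamma(w)}y(w)$. If $\gamma(w)=0$, then (16) is Jensen's inequality. If $\gamma(w)>0$, then $y(bw)=1$ for some letter $b$, and $\pi(b)\ge p$. Remove mass $p$ from this letter, and let $\eta$ be the mean of $y(aw)$ under the remaining mass, normalized. Then $p+q\eta=e^{-\gamma(w)}y(w)$, and concavity gives
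$$\sum_a\pi(a)\Phi(y(aw))\le pK+q\Phi(\eta)=K+\log y(w)-\gamma(w)\le\Phi(y(w))-\gamma(w).$$
This proves (16). Iterating it and using $0\le\Phi\le K$ gives (15).

**Theorem 4.** *Let $p\le\frac12$. Then*
$$sK-\log s-2K\ \le\ \sup D_\infty\ \le\ (s+2)K,$$
*where the supremum is over all $s$-state policies.*

The lower bound follows from (12) on letting $N\to\infty$. For the upper bound apply Lemma (B) to $Z=Q/\pi$, and write $U_n=X_{t-n+1}\cdots X_t$. By (14), for every $m$,
$$D_m=E\log Z(U_m)\le E\sum_{n\ge0}\gamma(U_n).$$
We divide this sum into $s+2$ parts, each with expectation at most $K$.

The term $n=0$ is at most $K$ by (15). The terms $n>t$ have expected sum at most $K$, again by (15), because the unseen tosses are independent of $(t,U_t)$.

Classify the terms $1\le n\le t$ by the state $Y_{t-n}$. Those with $Y_{t-n}=i$ have expected sum
$$g_i\sum_w\pi(w)F_i(w)\gamma(w). \tag{17}$$
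Let $e_i(w)$ be the probability that the policy, started at $i$ and fed $w$, stops at the end of $w$ without returning to $i$. Let $R_i(u)\le1$ be the probability that, started at $i$ and fed $u$, it is at $i$ at the end of $u$. Splitting each path at its last visit to $i$, we find that (17) equals
$$\sum_wg_i\,\pi(w)e_i(w)\sum_u\pi(u)R_i(u)\gamma(uw)\ \le\ K\sum_wg_i\,\pi(w)e_i(w).$$
The last sum is the expected number of last visits to $i$, which is at most one. This completes the proof.

**Corollary 2.** *Let $p\le\frac12$. For every measure of strength $\rho$ and every $s$-state policy,*
$$E\rho_t\le s/q+O(\log 2s).$$
*If $\rho$ depends only on the last $m$ tosses, then also, uniformly in $c$,*
$$E(\rho_t-ct)\le v_s+O(\log 2ms).$$

Apply (10) and Theorem 4 to $\min(\rho,n)$, and let $n\to\infty$. This shows that $E\rho_t=O(s)$. Then (10) reads $\lambda E\rho_t\le D_m+O(\log2s)$, and with $m=\infty$ Theorem 4 gives the first assertion.

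For the second, by (11) it is enough to check that
$$\lambda^{-1}\Lambda_s(N)-c(N-1)/q\le v_s+1\qquad(N\ge1).$$
If $N\ge p^{-s}$, the left side is the payoff of a ladder. Otherwise it exceeds by at most one the payoff from waiting for a run of length $\lfloor\lambda^{-1}\log N\rfloor$.

So, within these logarithmic errors, no other measure of strength pays an $s$-state player more than Starr's does.

**Remark.** The proofs in this section apply unchanged to a die with finitely many faces, if "heads" denotes a least likely face and $p$ its probability. We have not determined whether the term $2\log m$ in (11) can be replaced by one that is $o(s)$ uniformly in $m$ and $N$.

**5. Numerical results.** The table evaluates (2), (4) and Corollary 1 for $p=.5$ and $c=2^{-11}$. These are the parameters of the last column of Table 2 in [10], where $r=10$ and $x=9.0010$ to four places.

| $s$ | optimal $\alpha$ | value $v_s$ | value without randomization |
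|---:|---:|---:|---:|
| 1 | .0226 | 1.9126 | 0.9990 |
| 2 | .0855 | 3.5285 | 1.9971 |
| 3 | .1746 | 4.8118 | 2.9932 |
| 5 | .3901 | 6.6336 | 4.9697 |
| 7 | .6275 | 7.8321 | 6.8760 |
| 9 | .8745 | 8.6706 | 8.5010 |
| 10 | 1 | 9.0010 | 9.0010 |

With randomization three states secure more than half of the unrestricted value. Without it five are needed.

**6. Concluding. A related game.** Suppose now that the transition probabilities may depend on the number of the toss, as in Cover [4]. Call the resulting value $v_s^*$, and let $0<p<1$ again be arbitrary. The policy with infinite expected payoff in the Remark of [10] inspects consecutive blocks of tosses, and so needs only two states and a clock. We show that for $c>0$ a similar scheme, with overlapping blocks, is optimal up to a bounded term.

**Theorem 5.** *Uniformly in $c$ and in $2\le s\le r$,*
$$x-v_s^*=\frac{\log(r/s)}{\log(1/p)}+O(1).$$

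Put $\ell=r-\lceil\lambda^{-1}\log(r/s)\rceil$. By (1), $r-1/q\le x\le r$, so we must show that $v_s^*=\ell+O(1)$. Since $0\le v_s^*\le r$, we may suppose $r$ so large that $r/2\le\ell\le r$. From $p^{r+1}\le c<p^r$ we get
$$\frac{cr}{s}<p^\ell<\frac{cr}{p^2s}. \tag{18}$$

For the lower bound let $d=\lceil\ell/(s-1)\rceil\le3r/s$. Inspect the run at the times $\ell+1+jd$, $j\ge0$, and stop at the first inspection at which its length is at least $\ell$.

After toss $k$ the player need only remember the earliest future inspection not yet spoiled by a tail. This is either one of the at most $s-1$ inspections strictly between $k$ and $k+\ell$, or the first one at or after $k+\ell$. So $s$ states and a clock suffice.

If $t>jd$ and there follow a tail and then $\ell$ heads, then $t=\ell+1+jd$. These events are disjoint, whence
$$1\ge qp^\ell\sum_{j\ge0}P(t>jd)\ge qp^\ell\,Et/d .$$
By (18), $cEt\le3/q$, and so $v_s^*\ge\ell-3/q$.

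For the upper bound we may assume $Et<\infty$. Indeed $E\sup_n(r_n-cn/2)<\infty$ by Lemma (D) of [10], so otherwise $E\phi(t)=-\infty$. We claim that
$$P(r_t\ge k)\le sp^k(1+Et/k)\qquad(k\ge1). \tag{19}$$
Realize all the random transitions in advance and condition on them. As is usual for time-varying machines [5], this reduces the claim to nonrandomized policies.

Call $n\ge k$ *feasible* if some state at time $n-k$, when fed $k$ heads, leads to stopping exactly at time $n$. If $(j+1)k\le n<(j+2)k$, this trajectory occupies one of the $s$ states at time $(j+1)k-1$, and that state determines $n$. So each such block contains at most $s$ feasible times.

The event $\{t=n,\ r_t\ge k\}$ requires that $n$ be feasible, that $t>n-k\ge jk$, and that the next $k$ tosses be heads. Therefore
$$P(r_t\ge k)\le sp^k\sum_{j\ge0}P(t>jk),$$
which gives (19).

Now let $b$ be the least integer with $p^b\le p^2q/2$. Summing (19) over $k\ge\ell+b$ and using (18), we find
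$$Er_t\le\ell+b+\frac{sp^{\ell+b}}{q}\Big(1+\frac{2Et}{r}\Big)\le\ell+b+\frac{cr}{2}+cEt .$$
Since $cr<rp^r$ is bounded, $v_s^*\le\ell+O(1)$, and the theorem follows.

Thus for fixed $s\ge2$ and $c\to0$, the unrestricted value grows like $\lambda^{-1}\log(1/c)$. A player with $s$ states and a clock loses $\lambda^{-1}\log\log(1/c)+O(1)$ of it, while a player without the clock receives less than $s/q$.
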